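\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cpr}{C_{\mathrm{pr}}}
\newcommand{\Gn}{\Gamma_{\mathrm{noise}}}
\newcommand{\mupr}{\mu_{\mathrm{pr}}}
\newcommand{\mupost}{\mu_{\mathrm{post}}^{y}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\EKL}{E_{\mathrm{KL}}}
\newcommand{\Cge}{C_{\mathrm{ge}}}

\title{An elementary error analysis of randomized information gain estimators
for Bayesian linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Alexanderian and Saibaba on the
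expected error of their randomized estimator of the Kullback--Leibler
divergence from posterior to prior. The estimator is a log-determinant minus a
trace, and the errors in these two terms partly cancel. When the terms are kept
together, no log-determinant estimate is needed. The proof uses only eigenvalue
interlacing and the mean of a reciprocal chi-squared variable. The resulting
bound is at most a quarter of the original one, and its constant does not
depend on the discretization. We also give short proofs of the accompanying
results on the D-optimal criterion and its randomized estimator.
\end{abstract}

\section{Introduction}
In a Bayesian inverse problem, the value of an experiment can be measured by
the Kullback--Leibler (KL) divergence from the posterior to the prior. A
D-optimal design maximizes the mean of this divergence. For linear Gaussian
models, computing either quantity requires spectral information about the
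prior-preconditioned data misfit Hessian. When the model is a partial
differential equation, this operator is too expensive to form, and one has to
work with a few of its products with vectors.

The principal method of Alexanderian and Saibaba~\cite{AS} is to compress the
Hessian by randomized subspace iteration. Their central guarantee for this
method, \cite[Theorem~2]{AS}, bounds the expected error in the KL divergence.
We take it as the main theorem of that paper, and our aim is to prove it from
first principles. Theorem numbers refer to arXiv versions where these exist.

\paragraph{Related Work}
The proof in~\cite{AS} splits the error into a log-determinant part and a trace
part, and then invokes both halves of~\cite[Theorem~1]{SAI}. That result rests
on two separate deterministic analyses, followed by estimates for the spectral
norms of a Gaussian matrix and of a Gaussian pseudoinverse. The closest later
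work we know is that of Persson and Kressner~\cite{PK}. Their Theorem~3.9, on
operator monotone functions of Nystr\"om approximations, gives dimension-free
bounds that apply to each of the two parts. Their framework uses operator
monotonicity, the projector analysis of Halko, Martinsson, and
Tropp~\cite{HMT}, and the mean of an inverse Wishart matrix. Recently, Epperly
and Webber~\cite{EW} found the sharp worst-case form of the Frobenius norm
bound of~\cite{HMT}.

Several devices used below are borrowed. Building one trial vector for each
eigenvector is the classical way to analyze subspace
iteration~\cite[Chapter~5]{Saad}; for random starting guesses,
see~\cite[Theorem~5]{Saibaba}. Our trial vectors are the columns of the
auxiliary matrix used in~\cite{HMT,SAI,PK}. Comparing an orthogonal projection
with an explicit competitor, instead of computing it, is done in~\cite{BDM}.
The description of the columns of a pseudoinverse by distances to subspaces is
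also standard; it underlies the negative second moment identity of~\cite{TV}.

The formula for the expected information gain, \cite[Theorem~1]{AS}, is older
than that paper. It was proved in Hilbert spaces in~\cite{AGG}, and another
derivation appears in~\cite{Note}. The shortest argument we know is the
classical one based on mutual information~\cite{Lindley,CT}.

\paragraph{Contributions}
The simplification comes from one observation: the KL error is at most one
eighth of the error in the trace of the Hessian. This removes the
log-determinant analysis. The trace error is a weighted sum of squared
distances from eigenvectors to the computed subspace, and we bound each
distance by a scalar calculation. Together these steps prove a stronger form of
\cite[Theorem~2]{AS}. The same calculation strengthens \cite[Theorem~4]{AS},
the bound for the randomized D-optimal objective. We also include the mutual
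information proof of \cite[Theorem~1]{AS}, for which we claim no novelty. The
gradient bounds and deterministic truncation bounds of~\cite{AS} are not
treated.

\paragraph{Paper overview}
Section~\ref{sec:background} fixes the setting and lists the textbook facts we
use. Section~\ref{sec:criterion} recalls the KL divergence and the D-optimal
criterion. Section~\ref{sec:error} states the error bounds and compares the
argument with earlier ones, and section~\ref{sec:conclusion} concludes. The
proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Bayesian linear inverse problems}\label{sec:model}
Let the parameter $\theta$ belong to a real separable Hilbert space
$\mathcal V$ and have prior law $\mupr=\mathcal N(0,\Cpr)$, where $\Cpr$ is
self-adjoint, strictly positive, and trace-class. The data are
\[
  y=F\theta+\eta,\qquad \eta\sim\mathcal N(0,\Gn),
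\]
where $F:\mathcal V\to\R^{n_y}$ is linear and bounded, $\Gn$ is positive
definite, and $\eta$ is independent of $\theta$. Design weights, if present,
are absorbed into $F$. We write $\mupost$ for the posterior. The
prior-preconditioned data misfit Hessian is
\[
  H=G^*G,\qquad G=\Gn^{-1/2}F\Cpr^{1/2},
\]
and the posterior is Gaussian with covariance
$\Cpr^{1/2}(I+H)^{-1}\Cpr^{1/2}$~\cite{Stuart}.

After discretization, $\mathcal V$ is $\R^n$ with the inner product given by a
mass matrix $M$. The map $x\mapsto M^{1/2}x$ is an isometry onto Euclidean
space, and we use these Euclidean coordinates. Then $H$ is a symmetric positive
semidefinite $n\times n$ matrix, namely the one denoted by
$\mathbb H_{\mathrm m}$ in~\cite{AS}. Except in Theorem~\ref{thm:eig}, we work
with the discretized problem.

\subsection{Randomized subspace iteration}\label{sec:rsi}
Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $H$, with
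orthonormal eigenvectors $u_1,\dots,u_n$. Fix a target rank $k\ge1$ with
$\lambda_k>0$, an oversampling parameter $p\ge2$ with $\ell=k+p\le n$, and an
iteration count $q\ge1$.

\medskip\noindent
\textbf{Algorithm 1} (\cite{SAI,AS}).
\begin{enumerate}
\item Draw $\Omega\in\R^{n\times\ell}$ with independent standard normal
entries.
\item Factor $H^q\Omega=QR$, where $Q\in\R^{n\times\ell}$ and $Q\T Q=I$.
\item Return $T=Q\T HQ$.
\end{enumerate}
We use only that $Q$ has orthonormal columns and that
$\range(H^q\Omega)\subseteq\range(Q)$, so $H^q\Omega$ may be rank deficient.
The bounds involve
\[
  \Lambda_2=\diag(\lambda_{k+1},\dots,\lambda_n),\qquad
  \gamma=\frac{\lambda_{k+1}}{\lambda_k},\qquad
  \varepsilon=\gamma^{2q-1}\,\frac{k}{p-1}.
\]
The gap condition $\gamma<1$ of~\cite{AS} is not required.

\subsection{Standard facts}\label{sec:facts}
The main theorem needs only the first two of the following facts.
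\begin{enumerate}
\item[(F1)] \emph{Interlacing}~\cite[Section~4.3]{HJ}. If $A$ is symmetric and
$X$ has $m$ orthonormal columns, then for $i\le m$ the $i$th largest eigenvalue
of $X\T AX$ is at most that of $A$.
\item[(F2)] If $\xi$ is chi-squared with $\nu\ge3$ degrees of freedom, then
integration of its density gives
$\E[1/\xi]=\Gamma(\nu/2-1)/(2\Gamma(\nu/2))=1/(\nu-2)$.
\item[(F3)] \emph{The Hadamard--Fischer bound}~\cite[Section~7.8]{HJ}. The
determinant of a partitioned positive definite matrix is at most the product of
the determinants of its square diagonal blocks. In particular, it is at most
the product of the diagonal entries.
\end{enumerate}

\section{Information gain and D-optimal design}\label{sec:criterion}

\subsection{Kullback--Leibler divergence}
Let $\theta^y_{\mathrm{post}}$ be the posterior mean, and put
$c(y)=\|\Cpr^{-1/2}\theta^y_{\mathrm{post}}\|^2$. With $S=(I+H)^{-1}$, the
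usual formula for the divergence between two Gaussian laws gives
$2\DKL(\mupost\|\mupr)=-\log\det S+\tr S-n+c(y)$. Equivalently,
\begin{equation}\label{eq:kl}
  \DKL(\mupost\|\mupr)
  =\frac12\Big[\log\det(I+H)-\tr\big(H(I+H)^{-1}\big)+c(y)\Big].
\end{equation}

\subsection{Expected information gain}
Averaging the divergence over the parameter and the data produces the D-optimal
criterion.

\begin{theorem}[\cite{AGG}, {\cite[Theorem~1]{AS}}]\label{thm:eig}
In the setting of section~\ref{sec:model}, with $\mathcal V$ of finite or
infinite dimension,
\[
  \E_{\mupr}\E_{y|\theta}\big[\DKL(\mupost\|\mupr)\big]=\frac12\log\det(I+H).
\]
\end{theorem}
\begin{proof}
The classical argument is given in Appendix~\ref{sec:proof-eig}.
\end{proof}

Since $H$ has finite rank, the determinant is a finite product even in infinite
dimensions. The design objective is therefore $J=\log\det(I+H)$.

\section{Error analysis of the randomized estimators}\label{sec:error}
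In this section, expectations are taken over $\Omega$. The bounds hold for
every symmetric positive semidefinite $H$, with $k$, $p$, and $q$ as in
section~\ref{sec:rsi}.

\subsection{Estimation of the KL divergence}
The estimator of~\cite{AS} replaces $H$ by $T$ in~\eqref{eq:kl} and leaves
$c(y)$ unchanged:
\[
  \widehat D_{\mathrm{KL}}
  =\frac12\Big[\log\det(I+T)-\tr\big(T(I+T)^{-1}\big)+c(y)\Big].
\]
Its error is $\EKL=|\DKL(\mupost\|\mupr)-\widehat D_{\mathrm{KL}}|$. The
following is our main result.

\begin{theorem}\label{thm:kl}
For the output $T$ of Algorithm~1,
\begin{equation}\label{eq:main}
  \E[\EKL]\le\frac18\Big(1+\gamma^{2q-1}\frac{k}{p-1}\Big)\tr\Lambda_2 .
\end{equation}
In particular, the bound of~\cite[Theorem~2]{AS} holds:
\begin{equation}\label{eq:original}
  \E[\EKL]\le\frac12\Big[(1+\gamma^{2q-1}\Cge)\tr\Lambda_2
  +\log\det(I+\Lambda_2)+\log\det(I+\gamma^{2q-1}\Cge\Lambda_2)\Big],
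\end{equation}
where $\mu=\sqrt{n-k}+\sqrt{k+p}$ and
\[
  \Cge=\frac{e^2(k+p)}{(p+1)^2}
  \Big(\frac1{2\pi(p+1)}\Big)^{\frac2{p+1}}
  (\mu+\sqrt2)^2\,\frac{p+1}{p-1}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:proof-kl}.
\end{proof}

For fixed $k$ and $p$, the constant $\Cge$ grows linearly with $n$, so
\eqref{eq:original} deteriorates as the mesh is refined. The
bound~\eqref{eq:main} depends on the mesh only through $\gamma$ and
$\tr\Lambda_2$.

\subsection{Estimation of the D-optimal objective}
The randomized objective is $\widehat J=\log\det(I+T)$. Its error plays no part
in the proof of Theorem~\ref{thm:kl}, but the same trial vectors control it.

\begin{theorem}\label{thm:logdet}
For the output $T$ of Algorithm~1, we have $\widehat J\le J$ and
\[
  \E[J-\widehat J\,]\le\log\det\big(I+(1+\varepsilon)\Lambda_2\big)
  \le\log\det(I+\Lambda_2)+\log\det(I+\gamma^{2q-1}\Cge\Lambda_2).
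\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:proof-logdet}.
\end{proof}

The rightmost expression is the bound of~\cite[Theorem~4]{AS}, which is quoted
there from~\cite{SAI}.

\paragraph{Discussion}
The proof of Theorem~\ref{thm:kl} dispenses with three parts of the earlier
arguments.
\begin{enumerate}
\item \emph{The log-determinant estimate.} Compression decreases both spectral
terms in~\eqref{eq:kl}, and they enter with opposite signs. The triangle
inequality in~\cite{AS} loses this cancellation. We use a single scalar
function whose derivative lies in $[0,1/4]$. No determinant inequality or
operator monotonicity is involved.
\item \emph{The block matrix analysis.} In~\cite{HMT,SAI,PK}, the trial vectors
are orthonormalized, or the projector onto their span is written out and its
blocks are estimated. We only need that the distance to a subspace is at most
the distance to any one of its points.
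\item \emph{The random matrix estimates.} Bounds on extreme singular values and
Wishart moments give way to the one-dimensional integral~(F2).
\end{enumerate}
Along the way we reprove the inequality
$\E[\tr H-\tr T]\le(1+\varepsilon)\tr\Lambda_2$. It is not new: it corresponds
to \cite[Theorem~3.9]{PK} with $f(x)=x$ and with $q+\frac12$ in place of $q$.

\section{Conclusion}\label{sec:conclusion}
The accuracy of the randomized KL estimator follows from interlacing and one
trial vector for each dominant eigenvector. The same vectors give the accuracy
of the randomized D-optimal objective. In both cases the constants are
independent of the parameter dimension, as one would want for discretizations
of an infinite-dimensional problem. The gradient of the objective depends on
the approximate eigenvectors as well as the eigenvalues. We leave open whether
its error admits an equally short analysis.

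\begin{thebibliography}{99}\small
\bibitem{Note} A.~Alexanderian, \emph{A brief note on the Bayesian D-optimality
criterion}, arXiv:2212.11466, 2022.
\bibitem{AGG} A.~Alexanderian, P.~J. Gloor, and O.~Ghattas, \emph{On Bayesian
A- and D-optimal experimental designs in infinite dimensions}, Bayesian Anal.,
11 (2016), pp.~671--695.
\bibitem{AS} A.~Alexanderian and A.~K. Saibaba, \emph{Efficient D-optimal
design of experiments for infinite-dimensional Bayesian linear inverse
problems}, SIAM J. Sci. Comput., 40 (2018), pp.~A2956--A2985; arXiv:1711.05878.
\bibitem{BDM} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail,
\emph{Near-optimal column-based matrix reconstruction}, SIAM J. Comput., 43
(2014), pp.~687--717.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information
Theory}, 2nd ed., Wiley, 2006.
\bibitem{EW} E.~N. Epperly and R.~J. Webber, \emph{Sharp analysis of sketched
least squares and randomized low-rank approximation}, arXiv:2605.19096, 2026.
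\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding
structure with randomness: Probabilistic algorithms for constructing
approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed.,
Cambridge University Press, 2013.
\bibitem{Lindley} D.~V. Lindley, \emph{On a measure of the information provided
by an experiment}, Ann. Math. Statist., 27 (1956), pp.~986--1005.
\bibitem{PK} D.~Persson and D.~Kressner, \emph{Randomized low-rank
approximation of monotone matrix functions}, SIAM J. Matrix Anal. Appl., 44
(2023); arXiv:2209.11023.
\bibitem{Saad} Y.~Saad, \emph{Numerical Methods for Large Eigenvalue Problems},
revised ed., SIAM, 2011.
\bibitem{Saibaba} A.~K. Saibaba, \emph{Randomized subspace iteration: Analysis
of canonical angles and unitarily invariant norms}, SIAM J. Matrix Anal. Appl.,
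40 (2019); arXiv:1804.02614.
\bibitem{SAI} A.~K. Saibaba, A.~Alexanderian, and I.~C.~F. Ipsen,
\emph{Randomized matrix-free trace and log-determinant estimators}, Numer.
Math., 137 (2017), pp.~353--395; arXiv:1605.04893.
\bibitem{Stuart} A.~M. Stuart, \emph{Inverse problems: A Bayesian perspective},
Acta Numer., 19 (2010), pp.~451--559.
\bibitem{TV} T.~Tao and V.~Vu, with an appendix by M.~Krishnapur, \emph{Random
matrices: Universality of ESDs and the circular law}, Ann. Probab., 38 (2010),
pp.~2023--2065.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:eig}}\label{sec:proof-eig}
The marginal law of $y$ is $\mathcal N(0,\Sigma)$, with
$\Sigma=\Gn+F\Cpr F^*$. By Bayes' formula, $d\mupost/d\mupr$ is the likelihood
divided by the marginal density of $y$. Its logarithm is
\[
  L(\theta,y)=\frac12\log\frac{\det\Sigma}{\det\Gn}
  +\frac12\|\Sigma^{-1/2}y\|^2-\frac12\|\Gn^{-1/2}(y-F\theta)\|^2 .
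\]
Under the joint law of $(\theta,y)$, each vector inside a norm is standard
normal in $\R^{n_y}$. Thus $L$ is integrable, and the last two terms cancel in
expectation. By definition $\DKL(\mupost\|\mupr)=\E[L\mid y]$, so its mean is
\[
  \E[L]=\frac12\log\frac{\det\Sigma}{\det\Gn}=\frac12\log\det(I+GG^*).
\]
Finally, $GG^*$ and $H=G^*G$ have the same nonzero eigenvalues, with
multiplicities.\qed

\subsection{Proof of Theorem~\ref{thm:kl}}\label{sec:proof-kl}

\paragraph{Reduction to distances}
For $x\ge0$, put $g(x)=\log(1+x)-x/(1+x)$. Then $g(0)=0$ and
$g'(x)=x/(1+x)^2\in[0,\frac14]$. Let $\tau_1\ge\dots\ge\tau_n$ be the
eigenvalues of $T$ followed by $n-\ell$ zeros. By (F1),
$0\le\tau_i\le\lambda_i$. Since $\tr T=\sum_i\lambda_i\|Q\T u_i\|^2$, we obtain
\begin{equation}\label{eq:reduction}
  \EKL=\frac12\sum_{i=1}^n\big(g(\lambda_i)-g(\tau_i)\big)
  \le\frac18(\tr H-\tr T)=\frac18\sum_{i=1}^n\lambda_id_i^2,
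\end{equation}
where $d_i=(1-\|Q\T u_i\|^2)^{1/2}\le1$ is the distance from $u_i$ to
$\range(Q)$.

\paragraph{Trial vectors}
The vectors $\omega_j=\Omega\T u_j$, $j=1,\dots,n$, are independent and
standard normal in $\R^\ell$. For every $v\in\R^\ell$,
\begin{equation}\label{eq:range}
  \sum_{j=1}^n\lambda_j^q\ip{\omega_j}{v}\,u_j=H^q\Omega v\in\range(Q).
\end{equation}
Fix $i\le k$. Let $v_i$ be the orthogonal projection of $\omega_i$ onto
$\{\omega_j:j\le k,\ j\ne i\}^\perp$. This subspace is independent of
$\omega_i$, and almost surely it has dimension $\ell-(k-1)=p+1$. Hence
$\|v_i\|^2$ is chi-squared with $p+1$ degrees of freedom.

Take $v=v_i/(\lambda_i^q\|v_i\|^2)$ in~\eqref{eq:range}. Among the first $k$
coefficients, the $i$th equals $1$ and the others vanish. Therefore
\begin{equation}\label{eq:trial}
  u_i+r_i\in\range(Q),\qquad\text{where}\quad
  r_i=\sum_{j>k}\Big(\frac{\lambda_j}{\lambda_i}\Big)^{q}\,
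  \frac{\ip{\omega_j}{v_i}}{\|v_i\|^2}\,u_j ,
\end{equation}
and so $d_i\le\|r_i\|$. For $j>k$, the vector $\omega_j$ is independent of
$v_i$, which gives $\E[\ip{\omega_j}{v_i}^2\mid v_i]=\|v_i\|^2$. By (F2),
\begin{equation}\label{eq:moment}
  \E\big[\lambda_i\ip{r_i}{u_j}^2\big]
  =\lambda_j\Big(\frac{\lambda_j}{\lambda_i}\Big)^{2q-1}\E\big[\|v_i\|^{-2}\big]
  \le\frac{\gamma^{2q-1}}{p-1}\,\lambda_j,\qquad i\le k<j.
\end{equation}
Summing over $i$ and $j$ shows that
$\E\sum_{i\le k}\lambda_id_i^2\le\varepsilon\tr\Lambda_2$. Also
$\sum_{i>k}\lambda_id_i^2\le\tr\Lambda_2$. Inserting these two bounds
in~\eqref{eq:reduction} proves~\eqref{eq:main}.

\paragraph{Comparison of constants}
The log-determinants in~\eqref{eq:original} are nonnegative, so
\eqref{eq:original} follows from~\eqref{eq:main} and
\begin{equation}\label{eq:constant}
  \Cge=\frac{k+p}{p-1}\cdot\frac{(\mu+\sqrt2)^2}{p+1}\cdot
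  \Big(\frac{e^{p+1}}{2\pi(p+1)}\Big)^{\frac2{p+1}}\ge\frac{k}{p-1}.
\end{equation}
Here the second factor is at least $1$ because $\mu^2\ge k+p\ge p+1$. The third
is at least $1$ because $e^s/s\ge e^3/3>2\pi$ for $s\ge3$.\qed

\subsection{Proof of Theorem~\ref{thm:logdet}}\label{sec:proof-logdet}
The inequality $\widehat J\le J$ follows from (F1). Complete $Q$ to an
orthogonal matrix $[\,Q\ \ N\,]$; if $\ell=n$, the empty determinants below
equal $1$. By~\eqref{eq:trial}, $N\T u_i=-N\T r_i$ for $i\le k$. Hence
$N\T HN=N\T BN$ for the positive semidefinite matrix
\[
  B=\sum_{i\le k}\lambda_i\,r_ir_i\T+\sum_{j>k}\lambda_j\,u_ju_j\T .
\]
Apply (F3) to $I+H$ in the basis $[\,Q\ \ N\,]$, then (F1) to $B$, and then
(F3) to $I+B$ in the basis $u_1,\dots,u_n$. This gives
\[
  J-\widehat J\le\log\det(I+N\T BN)\le\log\det(I+B)
  \le\sum_{j=1}^n\log(1+u_j\T Bu_j).
\]
For $j\le k$ we have $u_j\T Bu_j=0$. For $j>k$, \eqref{eq:moment} yields
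$\E[u_j\T Bu_j]\le(1+\varepsilon)\lambda_j$. Jensen's inequality for the
logarithm now proves the first bound. The second follows from
$1+(1+\varepsilon)\lambda_j\le(1+\lambda_j)(1+\varepsilon\lambda_j)$
and~\eqref{eq:constant}.\qed

\end{document}
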